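\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\zero}{\mathbf{0}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Homogeneous\\ Universal Approximation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyakov showed that a homogeneous artificial neural network (ANN) with any continuous non-polynomial activation approximates generalized homogeneous functions globally. His proof rests on the theorem of Leshno, Lin, Pinkus and Schocken, which carries almost all of the difficulty. This paper gives a short proof of the whole result, that theorem included. The usual smoothing of the activation is replaced by taking an antiderivative. Besides calculus, only the Hahn--Banach theorem and the density of polynomials are used.
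\end{abstract}

\section{Introduction}

\subsection{State of the art}
A generalized homogeneous function is determined by its values on a sphere, so an approximation on the sphere can be spread over the whole space. Polyakov \cite{Polyakov} built this observation into the architecture of an ANN and proved the homogeneous universal approximation theorem \cite[Theorem 3]{Polyakov}. His proof is a brief reduction to the theorem of Leshno, Lin, Pinkus and Schocken \cite{Leshno} on non-polynomial activations. A recent variant for Lyapunov functions \cite[Proposition 4]{Liu} is also a reduction to a classical approximation theorem. Conversely, the homogeneous theorem implies the theorem of \cite{Leshno} for continuous activations (see the end of Section 3). A real simplification must therefore simplify the proof of the latter.

That proof is given in \cite{Leshno}, \cite{Pinkus} and \cite{PetersenZech}; see also \cite{Hornik}. Pinkus \cite{Pinkus} traces the univariate statement back to Schwartz \cite{Schwartz}. For a smooth activation $\sigma$, differentiation of $\sigma(a^{\top}y+b)$ in the weight $a$ at $a=\zero$ produces the monomials, and the Weierstrass theorem applies. Most of the work concerns a merely continuous $\sigma$. The reduction to one variable and the Baire category argument of \cite{Leshno} can be avoided, but three steps remain even then:
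\begin{itemize}
\item[(i)] introduce smooth kernels $\varphi$ and show that $\sigma*\varphi$ is smooth;
\item[(ii)] transfer the problem from $\sigma$ to $\sigma*\varphi$, by Riemann sums or, in the dual form, by Fubini's theorem;
\item[(iii)] return from the family $\sigma*\varphi$ to $\sigma$, by an approximate identity or by distribution theory.
\end{itemize}
Other short or elementary proofs cover less. They assume an activation of polynomial growth \cite{SiegelXu}, an analytic activation \cite{ParkWojtowytsch}, or a sigmoidal activation and three hidden layers \cite{Monico}.

\subsection{Basic idea of the proof}
Let $y$ range over a compact interval. Suppose that a bounded linear functional $L$ vanishes on all neurons $y\mapsto\sigma(ay+b)$, while $L[y]=1$. The function $\sigma$ need not be differentiable, but its antiderivative $F$ is. For $u(a,b)=L[F(ay+b)]$ we get
\[
\partial_b u(a,b)=L[\sigma(ay+b)]=0,\qquad \partial_a u(0,b)=L[y\,\sigma(b)]=\sigma(b).
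\]
By the first identity, $u$ does not depend on $b$. By the second, $\sigma$ is then constant. If $y$ is replaced by a monomial of degree $k$, in any number of variables, and $F$ by a $k$-fold antiderivative, the same two identities show that $\sigma$ is a polynomial of degree less than $k$.

\subsection{Contributions}
The theorems below are known, and the contribution is the proof.
\begin{itemize}
\item Steps (i)--(iii) are removed. One computation treats all continuous activations in all dimensions. It involves no convolution, measure theory, Fourier transform or category argument.
\item Theorem 3 of \cite{Polyakov} is obtained in full, for every linear continuous dilation, every homogeneous norm and every real degree. No result of \cite{Polyakov} and no approximation theorem for ANNs is assumed.
\end{itemize}
Several ingredients are borrowed. The annihilating functional is used as in Cybenko \cite{Cybenko}, differentiation in the weights as in \cite{Leshno}, and the passage from the sphere to the whole space as in \cite{Polyakov}. Treating a continuous function as a derivative of a smoother one is a classical device of analysis. We have not seen it used in place of (i)--(iii), although so short an argument may have been noticed before.

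\subsection{Structure of the paper}
Section 2 recalls the definitions and checks that the homogeneous projector has a compact range. Section 3 completes the proof. Section 4, on which the proof does not depend, makes the argument explicit and illustrates it for the ReLU activation.

\subsection{Notation}
$|\cdot|$ is the Euclidean norm and $S=\{x\in\R^n:|x|=1\}$; $\zero$ is the zero vector; for a compact $\Omega\subset\R^n$, the space $C(\Omega,\R)$ of continuous functions carries the supremum norm; $L[g(y)]$ is the value of a functional $L$ on the function $y\mapsto g(y)$; for a multi-index $\alpha$, we write $y^{\alpha}=y_1^{\alpha_1}\cdots y_n^{\alpha_n}$ and $\partial_a^{\alpha}=\partial_{a_1}^{\alpha_1}\cdots\partial_{a_n}^{\alpha_n}$; an activation $\sigma$ acts on vectors entry by entry.

\section{Generalized Homogeneity}

\subsection{Linear dilations and homogeneous functions}
We use the setting of \cite{Polyakov}. A \textit{linear continuous dilation} is a family of matrices $\dn(s)\in\R^{n\times n}$, continuous in $s\in\R$, such that $\dn(0)=I_n$, $\dn(s)\dn(t)=\dn(s+t)$ and
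\begin{equation}\label{eq:dilation}
\lim_{s\to-\infty}|\dn(s)x|=0,\qquad \lim_{s\to+\infty}|\dn(s)x|=+\infty,\qquad \forall x\neq\zero.
\end{equation}
A function $h$ is \textit{$\dn$-homogeneous of degree $\nu\in\R$} if $h(\dn(s)x)=e^{\nu s}h(x)$ for all $s\in\R$ and $x\neq\zero$.

\subsection{Homogeneous norm and projector}
A \textit{$\dn$-homogeneous norm} $\|\cdot\|_{\dn}$ is a continuous positive definite function on $\R^n$ which is $\dn$-homogeneous of degree $1$. (It is also required to be even in \cite{Polyakov}; we do not need this.) The associated \textit{projector} is
\[
\pi_{\dn}(x)=\dn(-\ln\|x\|_{\dn})x,\qquad x\neq\zero.
\]

\begin{lemma}\label{lem:compact}
The range of $\pi_{\dn}$ is a compact subset of $\R^n\setminus\{\zero\}$.
\end{lemma}
\begin{proof}
The map $\pi_{\dn}$ is continuous, and it does not vanish because each $\dn(s)$ is invertible. It is constant on orbits:
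\[
\pi_{\dn}(\dn(s)x)=\dn(-s-\ln\|x\|_{\dn})\dn(s)x=\pi_{\dn}(x).
\]
By \eqref{eq:dilation} and the intermediate value theorem, the orbit of each $x\neq\zero$ meets $S$. So the range is the compact set $\pi_{\dn}(S)$.
\end{proof}

\section{Homogeneous ANNs}

We use two textbook facts about $C(\Omega,\R)$, where $\Omega\subset\R^n$ is compact.
\begin{itemize}
\item \textit{Hahn--Banach} \cite[Theorem 5.19]{RudinRCA}: if a linear subspace is not dense, then some nonzero bounded linear functional vanishes on it.
\item \textit{Weierstrass} \cite[Theorem 7.32]{RudinPMA}: the polynomials are dense.
\end{itemize}

\subsection{Universal approximation on a compact set}

\begin{theorem}[Leshno, Lin, Pinkus, Schocken \cite{Leshno}]\label{thm:UAT}
If $\sigma\in C(\R,\R)$ is not a polynomial and $\Omega\subset\R^n$ is compact, then the functions $y\mapsto\sigma(a^{\top}y+b)$ with $a\in\R^n$, $b\in\R$ span a dense subspace of $C(\Omega,\R)$.
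\end{theorem}
\begin{proof}
Otherwise, some bounded linear functional $L\neq0$ vanishes on all these functions. Since the polynomials are dense, $L[y^{\alpha}]\neq0$ for some monomial $y^{\alpha}$. Let $k$ be its degree. Integrating $\sigma$ exactly $k$ times, we get $F\in C^k(\R,\R)$ with $F^{(k)}=\sigma$. Put
\[
u(a,b)=L[F(a^{\top}y+b)].
\]
Up to $k$ derivatives in $(a,b)$ may be taken inside $L$. Indeed, $F,\dots,F^{(k)}$ are uniformly continuous on bounded intervals, so, by the mean value theorem, the difference quotients converge uniformly in $y\in\Omega$ at each step. Hence, for all $a$ and $b$,
\begin{align}
\partial_b^k u(a,b)&=L[\sigma(a^{\top}y+b)]=0,\label{eq:bias}\\
\partial_a^{\alpha}u(\zero,b)&=L[y^{\alpha}]\,\sigma(b).\label{eq:weight}
\end{align}
By \eqref{eq:bias}, the function $b\mapsto u(a,b)$ is a polynomial of degree less than $k$. It therefore equals its Lagrange interpolant at the nodes $1,\dots,k$:
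\begin{equation}\label{eq:lagrange}
u(a,b)=\sum_{j=1}^{k}\ell_j(b)\,u(a,j),\qquad
\ell_j(b)=\prod_{1\le i\le k,\ i\neq j}\frac{b-i}{j-i}.
\end{equation}
(For $k=0$ the sum is empty and this reads $u=0$.) Apply $\partial_a^{\alpha}$ at $a=\zero$, use \eqref{eq:weight} and divide by $L[y^{\alpha}]$. The result is
\[
\sigma(b)=\sum_{j=1}^{k}\ell_j(b)\,\sigma(j),\qquad \forall b\in\R.
\]
Thus $\sigma$ is a polynomial, a contradiction.
\end{proof}

\subsection{Homogeneous universal approximation theorem}

\begin{theorem}[Polyakov {\cite[Theorem 3]{Polyakov}}]\label{thm:hom}
Fix a linear continuous dilation $\dn$ in $\R^n$, any $\dn$-homogeneous norm $\|\cdot\|_{\dn}$ and a non-polynomial $\sigma\in C(\R,\R)$. Suppose that $h\in C(\R^n\setminus\{\zero\},\R)$ is $\dn$-homogeneous of degree $\nu\in\R$. Given $\epsilon>0$, one can choose $N\in\N$, $A\in\R^{N\times n}$, $b\in\R^N$ and $C\in\R^{1\times N}$ so that the homogeneous ANN
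\[
h_{\epsilon}(x)=\|x\|_{\dn}^{\nu}\,C\sigma\big(A\dn(-\ln\|x\|_{\dn})x+b\big)
\]
satisfies
\begin{equation}\label{eq:error}
|h(x)-h_{\epsilon}(x)|\leq\epsilon\|x\|_{\dn}^{\nu},\qquad\forall x\neq\zero.
\end{equation}
\end{theorem}
\begin{proof}
Let $\Omega$ be the range of $\pi_{\dn}$. By Lemma \ref{lem:compact}, it is compact and $h$ is continuous on it. Theorem \ref{thm:UAT} gives $N,A,b,C$ with $|h(y)-C\sigma(Ay+b)|\leq\epsilon$ for all $y\in\Omega$. For $x\neq\zero$ and $y=\pi_{\dn}(x)$, homogeneity yields $h(x)=\|x\|_{\dn}^{\nu}h(y)$. Therefore
\[
|h(x)-h_{\epsilon}(x)|=\|x\|_{\dn}^{\nu}\,|h(y)-C\sigma(Ay+b)|\leq\epsilon\|x\|_{\dn}^{\nu}.\qedhere
\]
\end{proof}

No proof of Theorem \ref{thm:hom} can bypass the content of Theorem \ref{thm:UAT}. To see this, let $g$ be a polynomial on $\R^n$ and let $|y|\leq R$ on $\Omega$, where $R>0$. In $\R^{n+1}$ take
\[
\dn(s)=e^sI_{n+1},\qquad \|(y,t)\|_{\dn}=\max\{|y|/R,|t|\},\qquad h(y,t)=g\big(y/\|(y,t)\|_{\dn}\big).
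\]
Then $h$ has degree $0$, and $\|(y,1)\|_{\dn}=1$ for $y\in\Omega$. At these points \eqref{eq:error} says that an ordinary ANN approximates $g$ within $\epsilon$, which gives Theorem \ref{thm:UAT}.

\section{Example: Explicit Approximation of Monomials}
The Hahn--Banach theorem can be dropped at the cost of one Riemann sum argument. Let $V\subset C(\Omega,\R)$ be the closure of the span in Theorem \ref{thm:UAT}. It contains the constants: take $a=\zero$ and $\sigma(b)\neq0$. We show directly that it contains each monomial $y^{\alpha}$ of degree $k\geq1$.

Let $F$ and $\ell_j$ be as above. Since $\sigma$ is not a polynomial, we can fix $b\in\R$ with $c:=\sigma(b)-\sum_{j=1}^k\ell_j(b)\sigma(j)\neq0$. The function
\[
G(t)=F(t+b)-\sum_{j=1}^{k}\ell_j(b)F(t+j)
\]
is of class $C^k$, and $G^{(k)}(0)=c$. By Taylor's formula, $F(t+z)$ is a polynomial in $z$ of degree less than $k$ plus the remainder
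\[
r(t,z)=\int_0^z\frac{(z-\tau)^{k-1}}{(k-1)!}\,\sigma(t+\tau)\,d\tau .
\]
Lagrange interpolation reproduces the polynomial part, so
\[
G(t)=r(t,b)-\sum_{j=1}^k\ell_j(b)\,r(t,j).
\]
(This is the classical Peano kernel form of the interpolation error.) For $t=a^{\top}y$, the Riemann sums of these integrals are ANNs, and they converge uniformly on $\Omega$ by uniform continuity of the integrands. Hence $G(a^{\top}y)\in V$ for every $a$. The derivatives in $a$ of order at most $k$ are successive uniform limits of difference quotients, so they also lie in $V$. In particular,
\[
y^{\alpha}=c^{-1}\,\partial_a^{\alpha}G(a^{\top}y)\big|_{a=\zero}\in V.
\]

For instance, let $\sigma(t)=t_+=\max\{t,0\}$, $k=2$ and $b=-1$. Then $c=1$ and
\[
6G(t)=(t-1)_+^3-3(t+1)_+^3+2(t+2)_+^3 .
\]
On $[-1,1]$ this equals $-t^3+3t^2+15t+13$, so $t^2=G(t)-2G(0)+G(-t)$ there.

\section{Conclusion}
The homogeneous universal approximation theorem follows from two observations. Every nonzero orbit of a dilation crosses the Euclidean sphere, which makes the problem compact. A $k$-fold antiderivative of the activation can be differentiated $k$ times in the bias or $k$ times in the weights, and comparison of the results \eqref{eq:bias} and \eqref{eq:weight} solves the compact problem. Like the original theorem, the argument is qualitative and gives no bound on the number of neurons.

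\end{document}
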